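\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DL}{\ensuremath{\mathcal{ALCHOIQ}\mathit{br}}}
\newcommand{\nexp}{\textsc{NExpTime}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\kbneg}{\dot{\neg}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\cond}[3]{#1\,?\,#2\,[\![#3]\!]}
\newcommand{\atleast}[3]{{\geqslant}#1\,#2.#3}
\newcommand{\atmost}[3]{{\leqslant}#1\,#2.#3}

\title{Verifying Updates of Graph-structured Data Without Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmetaj, Calvanese, Ortiz, and \v{S}imkus showed that it is co\nexp-complete
to decide whether a loop-free program of conditional insertions and deletions
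preserves, on all finite graphs, constraints written in the Description Logic
\DL. We give a simpler proof of this theorem. In place of regression and a
non-deterministic choice of branches, we describe the execution of the program
by one knowledge base with quadratically many symbols, whose correctness takes
a few lines. The theorem then follows from the known complexity of finite
satisfiability. For the latter, which the original proof derives from deep
results on two-variable logic with counting, we also give a short direct
proof. It covers numbers coded in binary, and relies only on the membership of
integer programming in NP and on the hardness of exponential tiling.
\end{abstract}

\section{Introduction}

Graph-structured data (GSD) can be seen as a finite interpretation of unary
and binary predicates, and Description Logics (DLs) are then a natural
language for integrity constraints. When the data is updated by a program, one
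would like to know in advance that no legal instance can be turned into an
illegal one. Ahmetaj, Calvanese, Ortiz, and \v{S}imkus~\cite{ACOS14} call this
the \emph{static verification problem}. Their central result
\cite[Theorem~4]{ACOS14} is that it is co\nexp-complete for the expressive DL
\DL{} and actions built from insertions, deletions, composition, and
conditionals.

Their proof uses \emph{regression}: the constraints are rewritten backwards
through the action, by substitution, into a condition on the initial data.
This condition can be exponentially large, for two reasons. First, each
conditional duplicates the rest of the action. To deal with this,
\cite{ACOS14} introduces two more transformations, relates each to the
previous one by an induction, and arrives at a non-deterministic reduction.
Second, repeated substitution duplicates subexpressions. Later work deals with
this by adding fresh names to the regression~\cite{AKOPS25}.

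Both difficulties come from expressing everything in terms of the initial
data, and the theorem does not require this. We give each intermediate state
its own copy of the vocabulary, and write down how the copies are related.
Composition becomes conjunction, and a conditional becomes a disjunction whose
two sides \emph{end in the same copy}, so nothing is duplicated. This view of
programs is classical (see Section~\ref{sec:related}). The resulting proof is
simpler in two respects.

\begin{itemize}
\item The reduction to finite satisfiability consists of one definition and
one short induction. It needs no regression, no substitution lemma, and no
guessing of branches, and it runs in deterministic polynomial time. A reader
who accepts the published results used in~\cite{ACOS14} needs nothing else.
\item Those results can be dispensed with as well. In the appendix we bound
the complexity of finite satisfiability directly, without the theory of
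two-variable logic with counting. The key step makes a model have bounded
degree outside a core of exponential size.
\end{itemize}

We prove the theorem for the full logic and the full action language,
including parameters and nested conditionals. The separate results
of~\cite{ACOS14} on \textit{DL-Lite} and on planning are not treated here.

\section{An Expressive DL for Constraints on GSD}
\label{sec:dl}

We recall \DL{} from~\cite{ACOS14}. Let $A$ range over concept names, $p$ over
role names, $t,t'$ over individual names and variables, and $n$ over
non-negative integers, coded in binary. \emph{Concepts} and \emph{roles} are
given by
\begin{align*}
C,D &\longrightarrow A \mid \{t\} \mid \neg C \mid C\sqcap D \mid C\sqcup D
      \mid \atleast{n}{r}{C},\\
r,r' &\longrightarrow p \mid p^- \mid \{(t,t')\} \mid r\cup r' \mid
      r\setminus r' \mid r|_C .
\end{align*}
The concepts $\top$, $\exists r.C$, $\forall r.C$, and $\atmost{n}{r}{C}$ are
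the usual abbreviations. \emph{Formulae} are built with $\land$, $\lor$, and
$\kbneg$ from \emph{inclusions} $C\sqsubseteq D$ and $r\sqsubseteq r'$. The
\emph{assertions} $t:C$ and $(t,t'):r$ stand for $\{t\}\sqsubseteq C$ and
$\{(t,t')\}\sqsubseteq r$, and $\equiv$ stands for inclusion in both
directions. A \emph{knowledge base} (KB) is a formula without variables.

An \emph{interpretation} $\I$ has a non-empty domain, and maps concept names
to subsets, role names to binary relations, and individual names to elements.
As in~\cite{ACOS14}, this logic does not make the unique name assumption.
Complex expressions are evaluated at elements $x,y$ as follows:
\begin{equation}\label{eq:sem}
\begin{gathered}
\begin{aligned}
\{o\}(x) &\Leftrightarrow x=o^{\I}, &
\{(o,o')\}(x,y) &\Leftrightarrow \{o\}(x)\land\{o'\}(y),\\
(\neg C)(x) &\Leftrightarrow \neg\, C(x), &
p^-(x,y) &\Leftrightarrow p(y,x),\\
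(C\sqcup D)(x) &\Leftrightarrow C(x)\lor D(x), &
(r\cup r')(x,y) &\Leftrightarrow r(x,y)\lor r'(x,y),\\
(C\sqcap D)(x) &\Leftrightarrow C(x)\land D(x), &
(r\setminus r')(x,y) &\Leftrightarrow r(x,y)\land\neg\, r'(x,y),\\
&& r|_C(x,y) &\Leftrightarrow r(x,y)\land C(y),
\end{aligned}\\
(\atleast{n}{r}{C})(x) \Leftrightarrow
\exists^{\geq n}y\,\bigl(r(x,y)\land C(y)\bigr).
\end{gathered}
\end{equation}
Inclusions are read as set inclusions, and $\I\models\K$ has the usual
meaning. A KB is \emph{finitely satisfiable} if it has a model with a finite
domain.

\begin{theorem}\label{thm:sat}
Deciding whether an \DL{} KB is finitely satisfiable is \nexp-complete.
\end{theorem}

This is known. Unfolding~\eqref{eq:sem}, with a singleton predicate for each
individual name, turns a KB into a sentence of linear size in two-variable
logic with counting. Finite satisfiability of such sentences is in \nexp, also
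for binary numbers~\cite{PH05}. Hardness goes back to Tobies~\cite{Tob00}. So
that no difficulty is left inside these citations, the appendix proves both
bounds directly.

\section{Actions on Graph-structured Data}

Let $E$ be a concept name and $X$ a concept, or $E$ a role name and $X$ a
role. To treat the two cases together, for concepts we write $E\cup X$ and
$E\setminus X$ in place of $E\sqcup X$ and $E\sqcap\neg X$.

\begin{definition}[Actions]
With $\K$ ranging over formulae, \emph{actions} are given by
\[
\alpha,\alpha' \longrightarrow \varepsilon \mid (E\oplus X) \mid (E\ominus X)
\mid \alpha\cdot\alpha' \mid (\cond{\K}{\alpha}{\alpha'}).
\]
An action is \emph{ground} if no variable occurs in it. A \emph{ground
instance} of an action results from substituting individual names for its
variables.
\end{definition}

A ground action $\alpha$ maps each interpretation $\I$ to an interpretation
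$S_\alpha(\I)$ with the same domain and the same values of individual names.
The map $S_\varepsilon$ is the identity. The actions $E\oplus X$ and
$E\ominus X$ set $E$ to $(E\cup X)^\I$ and $(E\setminus X)^\I$, respectively,
and change nothing else. Finally,
\[
S_{\alpha\cdot\alpha'}(\I)=S_{\alpha'}(S_\alpha(\I)),
\qquad
S_{\cond{\K}{\alpha}{\alpha'}}(\I)=
\begin{cases}
S_\alpha(\I) & \text{if } \I\models\K,\\
S_{\alpha'}(\I) & \text{otherwise.}
\end{cases}
\]
These are the actions of~\cite{ACOS14}, except that we allow any bracketing of
compositions.

\begin{example}\label{ex:close}
Let $A$ hold the open accounts and $B$ the closed ones. The action
\[
\cond{(o:A)}{\bigl((A\ominus\{o\})\cdot(B\oplus\{o\})\bigr)}{\varepsilon}
\]
closes the account $o$ if it is open. It preserves the constraint
$A\sqsubseteq\neg B$.
\end{example}

\section{Capturing Action Executions}
\label{sec:run}

Fix a finite non-empty set $\Sigma$ that contains the concept and role names
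of the action and the KB at hand. We disregard all other concept and role
names, and call an interpretation of $\Sigma$ and the individual names a
\emph{state}.

For every $i\in\mathbb{N}$, take a fresh \emph{copy} $E^{(i)}$ of each
$E\in\Sigma$. For a concept, role, or KB $X$, let $X^{(i)}$ be $X$ with each
$E\in\Sigma$ renamed to $E^{(i)}$. An interpretation $\J$ of the copies is the
same thing as a family of states $\J_0,\J_1,\dots$ that share their domain and
the values of individual names, where $E^{\J_i}=(E^{(i)})^{\J}$. Thus
$X^{(i)}$ means in $\J$ what $X$ means in $\J_i$.

Given a ground action, we number the occurrences of ``$\cdot$'' in it by
$2,3,\dots$, writing $\cdot_k$ for occurrence~$k$. The numbers that occur
within a subaction are its \emph{inner indices}. The following KB says that
$\alpha$ leads from state $i$ to state $j$.

\begin{definition}
For a ground action $\alpha$ and distinct $i,j$ that are not inner indices of
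$\alpha$, let
\begin{align*}
\Run_\varepsilon(i,j) &= \textstyle\bigwedge_{F\in\Sigma} F^{(j)}\equiv F^{(i)},\\
\Run_{E\oplus X}(i,j) &= \textstyle E^{(j)}\equiv(E\cup X)^{(i)} \;\land\;
   \bigwedge_{F\in\Sigma\setminus\{E\}} F^{(j)}\equiv F^{(i)},\\
\Run_{E\ominus X}(i,j) &= \textstyle E^{(j)}\equiv(E\setminus X)^{(i)} \;\land\;
   \bigwedge_{F\in\Sigma\setminus\{E\}} F^{(j)}\equiv F^{(i)},\\
\Run_{\alpha_1\cdot_k\alpha_2}(i,j) &= \Run_{\alpha_1}(i,k)\land\Run_{\alpha_2}(k,j),\\
\Run_{\cond{\K}{\alpha_1}{\alpha_2}}(i,j) &=
  \bigl(\K^{(i)}\land\Run_{\alpha_1}(i,j)\bigr)\lor
  \bigl(\kbneg\K^{(i)}\land\Run_{\alpha_2}(i,j)\bigr).
\end{align*}
\end{definition}

Each subaction is translated once and each test is written twice. Hence
$\Run_\alpha(i,j)$ is an \DL{} KB with $O(|\alpha|\cdot|\Sigma|)$ symbols, and
it is computable in polynomial time. It mentions only the copies $i$, $j$, and
the inner ones.

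\begin{theorem}\label{thm:run}
Let $\alpha,i,j$ be as above, and let $\J$ interpret the copies. Then
$S_\alpha(\J_i)=\J_j$ iff $\J$ can be made a model of $\Run_\alpha(i,j)$ by
changing only the inner copies of $\alpha$.
\end{theorem}

\begin{proof}
We use induction on $\alpha$. For $\varepsilon$, $E\oplus X$, and $E\ominus X$
there are no inner copies, and the KB spells out the equation
$S_\alpha(\J_i)=\J_j$ name by name.

Let $\alpha=\alpha_1\cdot_k\alpha_2$. Neither conjunct mentions the inner
copies of the other. So, once copy $k$ is fixed, the induction hypothesis says
that both can be made true iff $S_{\alpha_1}(\J_i)=\J_k$ and
$S_{\alpha_2}(\J_k)=\J_j$. Some choice of copy $k$ achieves this iff
$S_{\alpha_2}(S_{\alpha_1}(\J_i))=\J_j$.

Let $\alpha=\cond{\K}{\alpha_1}{\alpha_2}$, and put $b=1$ if $\J_i\models\K$
and $b=2$ otherwise. Then $S_\alpha(\J_i)=S_{\alpha_b}(\J_i)$. However the
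inner copies are chosen, $\Run_\alpha(i,j)$ has the truth value of
$\Run_{\alpha_b}(i,j)$. So the claim is the induction hypothesis for
$\alpha_b$.
\end{proof}

\begin{example}
For the action of Example~\ref{ex:close}, $\Run_\alpha(0,1)$ is
\begin{align*}
&\bigl(o:A^{(0)} \land A^{(2)}\equiv A^{(0)}\sqcap\neg\{o\} \land
   B^{(2)}\equiv B^{(0)} \land B^{(1)}\equiv B^{(2)}\sqcup\{o\} \land
   A^{(1)}\equiv A^{(2)}\bigr)\\
&\quad\lor\ \bigl(\kbneg(o:A^{(0)}) \land A^{(1)}\equiv A^{(0)} \land
   B^{(1)}\equiv B^{(0)}\bigr).
\end{align*}
\end{example}

\section{Static Verification}

\begin{definition}[The static verification problem]
An action $\alpha$ is \emph{$\K$-preserving}, for a KB $\K$, if
$S_{\alpha'}(\I)\models\K$ for all finite models $\I$ of $\K$ and all ground
instances $\alpha'$ of $\alpha$. The problem (SV) is to decide this property,
given $\alpha$ and $\K$.
\end{definition}

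\begin{theorem}\label{thm:red}
Let $\alpha$ be an action and $\K$ a KB, and let $\alpha^*$ be $\alpha$ with
its variables replaced by distinct fresh individual names. Then $\alpha$ is
not $\K$-preserving iff
\[
\K^{(0)}\land\Run_{\alpha^*}(0,1)\land\kbneg\K^{(1)}
\]
is finitely satisfiable.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:run}, this KB has a finite model iff there are finite
states $\J_0\models\K$ and $\J_1\not\models\K$ with
$S_{\alpha^*}(\J_0)=\J_1$, that is, iff $\alpha^*$ is not $\K$-preserving. In
that case neither is $\alpha$, since $\alpha^*$ is one of its ground
instances. Conversely, suppose that a ground instance $\alpha'$ takes a finite
model of $\K$ to a non-model. Give each fresh name the value of the name that
$\alpha'$ substitutes for the same variable. This does not affect $\K$, and
$\alpha^*$ now acts as $\alpha'$ did.
\end{proof}

We obtain the theorem of Ahmetaj et al.

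\begin{theorem}\label{thm:main}
For \DL{} KBs and actions, (SV) is co\nexp-complete.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:red} reduces the complement of (SV) to finite satisfiability
in polynomial time. For a reduction in the other direction, let $A$ and $o$ be
fresh for a KB $\K$. The action $A\ominus A$ always falsifies $o:A$, so it
fails to preserve $\K\land(o:A)$ iff $\K$ is finitely satisfiable. Both bounds
now follow from Theorem~\ref{thm:sat}.
\end{proof}

To verify an action against a precondition and a postcondition, it suffices to
put these two KBs in place of the two occurrences of $\K$ in the KB of
Theorem~\ref{thm:red}.

\section{Related Work}
\label{sec:related}

The problem and Theorem~\ref{thm:main} are from~\cite{ACOS14}, which builds
on~\cite{COS13}. We keep its grounding by fresh names and, up to a small
change, its reduction for the lower bound. Its upper bound takes the
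regression along one branch to have polynomial size. This requires some
sharing of subexpressions: regressing $o:A$ through $n$ repetitions of
$A\oplus\exists p.A$ produces $2^n$ occurrences of $A$, although there is no
conditional. The closest argument we know is that of Ahmetaj et
al.~\cite{AKOPS25} for SHACL. It stores intermediate versions of predicates in
fresh names, as a succinct representation of a regression that is first
defined and proved correct. Our proof omits that layer, and the same copies
take care of conditionals. There is also a journal version~\cite{ACOS17}
of~\cite{ACOS14}, whose proofs we have not been able to compare with ours.

Describing a program by a formula over its initial and final states is the
idea of predicative programming~\cite{Heh84}. Flanagan and Saxe~\cite{FS01}
use names for intermediate values to avoid exponential verification
conditions. In DLs, Baader et al.~\cite{BLMSW05} reduce projection to
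satisfiability with time-indexed copies of names. Section~\ref{sec:run}
applies these ideas, observing that the Boolean KBs and role constructors of
\DL{} are enough to express them.

The appendix also uses known tools. Star types, a coloring that excludes
parallel edges, and sparse solutions of linear systems are the ingredients of
Pratt-Hartmann's proofs for two-variable logic with
counting~\cite{PH05,PH10}. The pigeonhole argument for sparsity is due to
Eisenbrand and Shmonin~\cite{ES06}, and our core is modeled on the ``court''
of Gr\"adel, Kolaitis, and Vardi~\cite{GKV97}. Related linear systems are used
by Gogacz et al.~\cite{GGIMOS19} for $\mathcal{ALCHOIF}$, and by Benedikt, Lu,
and Tan~\cite{BLT26} in simplified proofs for two-variable logics with
arithmetic. Our argument is short because in \DL{} an unnamed element may be
disconnected from any other element, as far as the non-counting conditions are
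concerned. One redirection of edges then bounds the degree outside the core.
It does not prove the result for full two-variable logic with counting. The
encoding of the torus is that of Tobies~\cite{Tob00}.

\section{Conclusions}

Static verification for \DL{} and finite unsatisfiability in the same logic
reduce to each other in deterministic polynomial time, by arguments of a few
lines. Together with the appendix, this proves co\nexp-completeness from two
textbook facts on integer programming and tiling. Regression remains useful
when one wants an explicit precondition over the original vocabulary, but it
is not needed to determine the complexity of verification.

\begin{thebibliography}{99}\small

\bibitem{ACOS14} S.~Ahmetaj, D.~Calvanese, M.~Ortiz, and M.~\v{S}imkus.
Managing change in graph-structured data using description logics. In
\emph{Proc.\ AAAI}, 2014. Long version with appendix: arXiv:1404.4274.

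\bibitem{ACOS17} S.~Ahmetaj, D.~Calvanese, M.~Ortiz, and M.~\v{S}imkus.
Managing change in graph-structured data using description logics. \emph{ACM
Trans.\ Comput.\ Logic}, 18(4):27:1--27:35, 2017.

\bibitem{AKOPS25} S.~Ahmetaj, G.~Konstantinidis, M.~Ortiz, P.~Pareti, and
M.~\v{S}imkus. SHACL validation under graph updates (extended paper).
arXiv:2508.00137, 2025.

\bibitem{BLMSW05} F.~Baader, C.~Lutz, M.~Mili\v{c}i\'c, U.~Sattler, and
F.~Wolter. Integrating description logics and action formalisms: First
results. In \emph{Proc.\ AAAI}, 2005.

\bibitem{BLT26} M.~Benedikt, C.-H.~Lu, and T.~Tan. Analysis of logics with
arithmetic. In \emph{Proc.\ CSL}, 2026. arXiv:2508.03574.

\bibitem{BGG97} E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich. \emph{The Classical
Decision Problem}. Springer, 1997.

\bibitem{COS13} D.~Calvanese, M.~Ortiz, and M.~\v{S}imkus. Evolving graph
databases under description logic constraints. In \emph{Proc.\ DL}, 2013.

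\bibitem{ES06} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer
cones. \emph{Oper.\ Res.\ Lett.}, 34(5):564--568, 2006.

\bibitem{FS01} C.~Flanagan and J.~B. Saxe. Avoiding exponential explosion:
Generating compact verification conditions. In \emph{Proc.\ POPL}, 2001.

\bibitem{GGIMOS19} T.~Gogacz, V.~Guti\'errez-Basulto, Y.~A.
Ib\'a\~nez-Garc\'ia, F.~Murlak, M.~Ortiz, and M.~\v{S}imkus. Ontology
focusing: Knowledge-enriched databases on demand. arXiv:1904.00195, 2019.

\bibitem{GKV97} E.~Gr\"adel, P.~G. Kolaitis, and M.~Y. Vardi. On the decision
problem for two-variable first-order logic. \emph{Bull.\ Symb.\ Logic},
3(1):53--69, 1997.

\bibitem{Heh84} E.~C.~R. Hehner. Predicative programming, Part~I.
\emph{Commun.\ ACM}, 27(2):134--143, 1984.

\bibitem{Pap81} C.~H. Papadimitriou. On the complexity of integer programming.
\emph{J.~ACM}, 28(4):765--768, 1981.

\bibitem{PH05} I.~Pratt-Hartmann. Complexity of the two-variable fragment with
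counting quantifiers. \emph{J.~Logic Lang.\ Inf.}, 14(3):369--395, 2005.

\bibitem{PH10} I.~Pratt-Hartmann. The two-variable fragment with counting
revisited. In \emph{Proc.\ WoLLIC}, 2010.

\bibitem{Tob00} S.~Tobies. The complexity of reasoning with cardinality
restrictions and nominals in expressive description logics. \emph{J.~Artif.\
Intell.\ Res.}, 12:199--217, 2000.

\end{thebibliography}

\section*{Appendix}

We prove Theorem~\ref{thm:sat} from the following two facts.

\begin{itemize}
\item[(F1)] Deciding whether a system of linear equations and inequalities
with integer coefficients, given in binary, has a solution in $\mathbb{N}$ is
in NP~\cite{Pap81}.
\item[(F2)] There are a finite set $\mathcal{D}$ of tiles and relations
$H,V\subseteq\mathcal{D}^2$ for which the following problem is \nexp-hard
(\cite[Theorem~6.1.2]{BGG97}, in the form of \cite[Corollary~3.3]{Tob00}).
Given $T_0,\dots,T_{n-1}\in\mathcal{D}$, and with $N=2^{n+1}$, is there a map
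$f:\mathbb{Z}_N^2\to\mathcal{D}$ such that $f(a,0)=T_a$ for $0\le a<n$, and
$(f(a,b),f(a+1,b))\in H$ and $(f(a,b),f(a,b+1))\in V$ for all $a,b$?
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:sat}, upper bound]
Guess truth values for the inclusions that make the given KB true. Keep the
true inclusions, replace a false $C\sqsubseteq D$ by $o:C\sqcap\neg D$, and
replace a false $r\sqsubseteq r'$ by $(o,o'):r\setminus r'$, with fresh names
each time. We may thus assume that $\K$ is a conjunction of inclusions. Adding
$\{o\}\sqsubseteq\{o\}$, we also assume that it contains a \emph{nominal},
that is, a concept $\{o\}$.

Let $\Sub$ be the set of concepts and roles that are subexpressions of $\K$,
where $p$ counts as a subexpression of $p^-$, and $\{o\},\{o'\}$ as
subexpressions of $\{(o,o')\}$. A \emph{graph} is a finite set on which every
member of $\Sub$ is interpreted freely, as if it were a name. For
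$Q=\atleast{n}{r}{C}$, a \emph{$Q$-witness} of $x$ is an element $y$ with
$r(x,y)$ and $C(y)$. By~\eqref{eq:sem}, $\K$ is finitely satisfiable iff some
graph meets the following conditions, and we call such a graph a \emph{model}.
\begin{itemize}
\item[(N)] Each nominal holds at exactly one element. These elements are
\emph{named}.
\item[(L)] The inclusions of $\K$ hold, and so do the clauses~\eqref{eq:sem}
for all members of $\Sub$ other than nominals and number restrictions.
\item[(C)] Each $Q=\atleast{n}{r}{C}$ in $\Sub$ holds exactly at the elements
with at least $n$ $Q$-witnesses.
\end{itemize}
The \emph{1-type} of $x$ lists the concepts true at $x$ and the roles true at
$(x,x)$. For $x\neq y$, the \emph{2-type} of $(x,y)$ lists the two 1-types,
the roles true at $(x,y)$, and the roles true at $(y,x)$. If there is any such
role, then $\{x,y\}$ is an \emph{edge}. A type is \emph{legal} if (L) holds in
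the graph with one or two elements that it describes. So a graph satisfies (L)
iff all its types are legal. Inspecting~\eqref{eq:sem} gives:
\begin{itemize}
\item[($*$)] A non-edge between two legal 1-types is legal whenever one of
them contains no nominal.
\end{itemize}
Let $\ell=2^{|\Sub|}$, which bounds the number of 1-types, and let $d$ be one
plus the sum of the numbers occurring in $\K$. Both are at most exponential in
the size of $\K$.

\medskip\noindent
\emph{Step 1: If there is a model, then there is one with a subset $\Gamma$,
the core, such that $|\Gamma|\le\ell d(d+1)$, all named elements are in
$\Gamma$, and each element outside $\Gamma$ has at most $d$ neighbors outside
$\Gamma$.}

In a given model, for each $Q=\atleast{n}{r}{C}$ in $\Sub$, let every element
\emph{mark} $n$ of its $Q$-witnesses, or all of them if there are fewer. Each
element marks at most $d$ elements in total. Let $P$ consist of $d$ elements
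of each 1-type, or all of them if there are fewer. A named element is alone in
its 1-type, so it lies in $P$. Let $\Gamma$ consist of $P$ and all elements
marked by members of $P$. Keeping the marks and the 1-types fixed, we make two
changes.
\begin{itemize}
\item[(a)] Delete every edge that has an end outside $\Gamma$ and in which
neither end marks the other.
\item[(b)] For each $x\notin\Gamma$, let $y_1,\dots,y_k$ be the elements
outside $\Gamma$ that $x$ marks but that do not mark $x$. Choose distinct
$y'_1,\dots,y'_k\in P$, not marked by $x$, such that $y'_i$ has the 1-type of
$y_i$. Give $(x,y'_i)$ the 2-type of $(x,y_i)$, and delete the edge
$\{x,y_i\}$.
\end{itemize}
The choice in (b) is possible: since $y_i\notin P$, the set $P$ has $d$
elements of its 1-type, while $x$ marks at most $d$ elements, including
$y_1,\dots,y_k$. No edge is overwritten: $y'_i$ does not mark $x$ because
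$x\notin\Gamma$, so $\{x,y'_i\}$ is a non-edge after (a). In the new graph,
adjacent elements outside $\Gamma$ mark each other, which gives the degree
bound. Condition (N) is untouched, and (L) holds by~($*$).

For (C), fix $Q=\atleast{n}{r}{C}$ and an element $u$. Every $Q$-witness that
$u$ marks is kept or is replaced by a new one of its own. So if $Q$ holds at
$u$, then $u$ still has $n$ of them. If $Q$ fails at $u$, we check that (b)
does not increase their number. For $u=x$, the element $y'_i$ is a $Q$-witness
iff $y_i$ was one. For $u=y'_i$, suppose that $x$ has become a $Q$-witness of
$u$. Then it was one of $y_i$. But $Q$ fails at $y_i$ too, so $y_i$ marks all
its $Q$-witnesses, including $x$. This contradicts the choice of $y_i$.

\medskip\noindent
\emph{Step 2: Describing the elements outside the core by a linear system.}

Fix $d^2+1$ colors. A \emph{port} $\tau$ is a legal 2-type with two different
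colors attached to its ends, and $\tau^-$ is the same port read from the other
end. Let $\Gamma$ be a graph satisfying (N) and (L). A \emph{star} over
$\Gamma$ consists of
\begin{itemize}
\item a \emph{center}, which is a colored legal 1-type without nominals,
\item for each $y\in\Gamma$, a legal 2-type from the center to the 1-type of
$y$, and
\item a set of ports that start at the center and whose far ends have pairwise
different colors,
\end{itemize}
such that (C) holds at the center, when witnesses are counted among the center
itself, $\Gamma$, and the far ends of the ports.

Take an unknown $z_s$ for each star $s$. For $y\in\Gamma$ and
$Q=\atleast{n}{r}{C}$ in $\Sub$, let $w_{y,Q}$ be the number of $Q$-witnesses
of $y$ in $\Gamma$, and let $W_{y,Q}$ be the set of stars whose center is a
$Q$-witness of $y$. The system $L_\Gamma$ has the following rows, for all
ports $\tau$ and all such $y$ and $Q$:
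\begin{gather}
\sum_{s\text{ has port }\tau} z_s\;-\sum_{s\text{ has port }\tau^-} z_s \;=\;0,
\label{eq:ports}\\
w_{y,Q}+\sum_{s\in W_{y,Q}} z_s\;
\begin{cases}
\geq n & \text{if $Q$ holds at $y$,}\\
\leq n-1 & \text{otherwise.}
\end{cases}
\label{eq:core}
\end{gather}
We claim that there is a model iff $L_\Gamma$ has a solution in $\mathbb{N}$
for some graph $\Gamma$ that satisfies (N) and (L) and has at most
$\ell d(d+1)$ elements.

Take a model as in Step~1. In the graph induced outside the core, each element
has at most $d^2$ others within distance two. So we can color this graph
greedily in such a way that distinct elements within distance two get
different colors. Each $x\notin\Gamma$ then determines a star, with one port
for each neighbor outside $\Gamma$. Let $z_s$ be the number of elements with
star $s$. The two sums in~\eqref{eq:ports} count the same edges,
and~\eqref{eq:core} is (C) at $y$.

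Conversely, given a solution, add to $\Gamma$ exactly $z_s$ copies of the
center of each star $s$, and join them to $\Gamma$ as $s$ prescribes. For each
pair $\{\tau,\tau^-\}$, use~\eqref{eq:ports} to match the new elements that
have port $\tau$ bijectively with those that have port $\tau^-$, and give each
matched pair the 2-type of $\tau$. Matched elements are distinct, since their
colors differ. No two elements are matched twice, since a star has at most one
port leading to a given color. All other pairs of new elements are non-edges.
Then (N) holds, and (L) holds by~($*$). Condition (C) holds at the new
elements by the definition of a star, and on $\Gamma$ by~\eqref{eq:core}. This
proves the claim.

\medskip\noindent
\emph{Step 3: Exponentially many stars suffice.}

The number $m$ of rows of $L_\Gamma$ is at most
$\ell^4(d^2+1)^2+|\Gamma|\cdot|\Sub|$, hence at most exponential, and the
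coefficients of the unknowns lie in $\{-1,0,1\}$. Take a solution with the
least number $k$ of non-zero unknowns. Each subset of the corresponding $k$
columns has its sum in $\{-k,\dots,k\}^m$. If $2^k>(2k+1)^m$, then two
different subsets $U,U'$ have the same sum. After removing their intersection,
we may assume that they are disjoint and that $U\neq\emptyset$. Subtract
$\min_{s\in U}z_s$ from the unknowns in $U$ and add it to those in $U'$. This
gives a solution with fewer non-zero unknowns, a contradiction. Hence
$2^k\le(2k+1)^m$, and so $k=O(m\log(m+1))$.

The algorithm guesses $\Gamma$ and at most this many stars, each described by
its center, $|\Gamma|$ 2-types, and at most $d^2$ ports. It checks (N) and (L)
for $\Gamma$, and the conditions in the definition of a star. It then
applies~(F1) to $L_\Gamma$ restricted to the guessed stars, which is a system
of exponential size. All of this takes non-deterministic exponential time.
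\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}, lower bound]
We reduce from (F2), using the tiles as concept names. Further concept names
$X_0,\dots,X_n,Y_0,\dots,Y_n$, the \emph{bits}, assign to each element a
position in $\mathbb{Z}_N^2$. Let $\mathit{At}_{a,b}$ be the conjunction of
bits and negated bits that describes position $(a,b)$. The role $h$ is to
increment the first coordinate, and the role $v$ the second. For a bit $B$ and
$r\in\{h,v\}$, let $B^r$ be the Boolean concept that gives the value of $B$
after an $r$-step. Thus $X_i^h$ is the exclusive or of $X_i$ and
$\top\sqcap X_0\sqcap\dots\sqcap X_{i-1}$, and $Y_i^h=Y_i$, and symmetrically
for $v$. Let $\K$ be the conjunction of the following axioms, for all bits
$B$, all $r\in\{h,v\}$, and all $0\le a<n$:
\begin{gather*}
\mathit{At}_{0,0}\equiv\{o\},\qquad
\top\sqsubseteq\exists r.\top\sqcap\atmost{1}{r^-}{\top},\qquad
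B^r\sqsubseteq\forall r.B,\qquad
\neg B^r\sqsubseteq\forall r.\neg B,\\
\textstyle\top\sqsubseteq\bigsqcup_{T\in\mathcal{D}}T,\qquad
\mathit{At}_{a,0}\sqsubseteq T_a,\\
T\sqsubseteq\forall h.\neg T'\ \text{ for }(T,T')\in\mathcal{D}^2\setminus H,
\qquad
T\sqsubseteq\forall v.\neg T'\ \text{ for }(T,T')\in\mathcal{D}^2\setminus V.
\end{gather*}
This KB is computable in polynomial time, and a tiling yields a finite model
of it with domain $\mathbb{Z}_N^2$.

Conversely, take any model. Walking from $o$ along $h$ and $v$ shows that
every position is occupied. Two distinct elements with the same position have
$r$-successors that again share a position, and these are distinct because of
$\atmost{1}{r^-}{\top}$. Walking on to position $(0,0)$ would contradict
$\mathit{At}_{0,0}\equiv\{o\}$. So each position has exactly one element, and
$h$ and $v$ are the successor relations of the torus. Choosing at each
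position a tile that holds there, and $T_a$ at $(a,0)$ for $a<n$, gives the
required map $f$.
\end{proof}

\end{document}
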